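# Orthogonal NMF through Row Sampling: Relative Error in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Nonnegative Matrix Factorization (ONMF) asks for the best approximation of a nonnegative matrix $\mathbf M$ by a product $\mathbf W\mathbf H^\top$ of nonnegative factors, where $\mathbf W$ has $k$ orthonormal columns. Asteris, Papailiopoulos and Dimakis reach the optimum up to an additive $\epsilon\|\mathbf M\|_F^2$ by examining $(1/\epsilon)^{O(k^2/\epsilon)}$ candidates.

We reach the optimum up to a *multiplicative* $1+\epsilon$ with $k^{O(k/\epsilon)}$ candidates. The algorithm takes time linear in the input size for fixed $k$ and $\epsilon$, and it has a deterministic version with polynomial overhead. It also applies to Nonnegative PCA on matrices with arbitrary signs.

We then show that this running time is nearly optimal under Gap-ETH, even for the additive guarantee. Time $2^{\Omega(k/\epsilon)}$ is necessary for every trade-off between $k$ and $\epsilon$, and time $k^{\Omega(k/\log\log k)}$ is necessary for a constant $\epsilon$. Both lower bounds also hold for Euclidean $k$-means.

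## 1 Introduction

**Orthogonal NMF** Let $\mathbf M$ be a nonnegative $m\times n$ matrix, let $2\le k\le m$, and write
$$\mathcal W_k=\{\mathbf W\in\mathbb R^{m\times k}:\ \mathbf W\ge \mathbf 0,\ \mathbf W^\top\mathbf W=\mathbf I_k\}.$$
The ONMF problem [2] is
$$\mathcal E_\star=\min_{\mathbf W\in\mathcal W_k,\ \mathbf H\ge \mathbf 0}\|\mathbf M-\mathbf W\mathbf H^\top\|_F^2. \tag{1}$$
A matrix in $\mathcal W_k$ has at most one nonzero entry per row, so a solution clusters the rows of $\mathbf M$. The main theorem of Asteris, Papailiopoulos and Dimakis [1, Theorem 2] provides a feasible pair with
$$\|\mathbf M-\mathbf W\mathbf H^\top\|_F^2\le\mathcal E_\star+\epsilon\|\mathbf M\|_F^2. \tag{2}$$
Their algorithm uses one truncated SVD and $(1/\epsilon)^{O(k^2/\epsilon)}km$ further operations. The bound (2) says little when the data fit the model well, because $\mathcal E_\star$ is then much smaller than $\|\mathbf M\|_F^2$.

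**Nonnegative PCA** For a real matrix $\mathbf M$, the NNPCA problem [3] is
$$\mathcal V_\star=\max_{\mathbf W\in\mathcal W_k}\|\mathbf M^\top\mathbf W\|_F^2.$$
Given $\mathbf W\in\mathcal W_k$, the best unconstrained second factor is $\mathbf M^\top\mathbf W$, and its error is $\|\mathbf M\|_F^2-\|\mathbf M^\top\mathbf W\|_F^2$. Hence $\mathcal E_\star=\|\mathbf M\|_F^2-\mathcal V_\star$ when $\mathbf M\ge\mathbf 0$. For signed matrices we take this identity as the definition of $\mathcal E_\star$.

**Our Contributions** Our first result improves both the guarantee and the exponent of [1]. Running times of our algorithms count arithmetic operations and square roots. We assume that $\mathbf M$ has no zero column.

**Theorem 1.** (ONMF and NNPCA) *For any real $m\times n$ matrix $\mathbf M$ and $\epsilon\in(0,1)$, Algorithm 2 computes $\mathbf W\in\mathcal W_k$ and $\mathbf H=\mathbf M^\top\mathbf W$ such that, with probability at least $4/5$,*
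$$\|\mathbf M-\mathbf W\mathbf H^\top\|_F^2\le(1+\epsilon)\,\mathcal E_\star .$$
*Its running time is $O(\epsilon^{-1}k^2\log k\cdot\mathrm{nnz}(\mathbf M))+k^{O(k/\epsilon)}m$. A deterministic version achieves the same guarantee in time $k^{O(k/\epsilon)}$ times a polynomial in the input size. If $\mathbf M\ge\mathbf 0$, the output is an ONMF pair.*

The next two results show that little room is left. They apply to randomized algorithms that achieve only the weaker guarantee (2), with probability $2/3$, on nonnegative rational matrices. Below, "poly" denotes any fixed polynomial in the input size.

**Theorem 2.** (The exponent) *Assume Gap-ETH. There are constants $c,c_0>0$ such that no algorithm achieves (2) in time $2^{ck/\epsilon}\cdot\mathrm{poly}$. This remains true if $(k,\epsilon)$ is restricted to the pairs $(k(N),\,c_0k(N)/N)$, for any polynomial-time computable function with $2\le k(N)\le N$.*

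**Theorem 3.** (The base) *Assume Gap-ETH. There are constants $c,\epsilon_0>0$ such that no algorithm achieves (2) with $\epsilon=\epsilon_0$ in time $k^{ck/\log\log k}\cdot\mathrm{poly}$.*

The exponent $O(k\log k/\epsilon)$ of Theorem 1 is therefore optimal up to a constant factor for every fixed $k$. It is optimal up to $O(\log\log k)$ for every small fixed $\epsilon$, and up to $O(\log k)$ in between.

**Related Work** Bhaskara et al. [4] study the same problem under the name projective NMF. They obtain error $(1+\epsilon)\mathcal E_\star+O(\delta)\|\mathbf M\|_F^2$ with $(1/\delta)^{O(k^2/\epsilon)}$ candidates. They also obtain a purely multiplicative guarantee in time $(mn\Gamma/\epsilon)^{O(k^3/\epsilon)}$, for integer entries bounded by $\Gamma$. Charikar and Hu [5] give a constant-factor approximation by a reduction to weighted $k$-means that loses a factor of two.

Pompili et al. [6] identify ONMF with a variant of spherical $k$-means, which amounts to fitting $k$ lines through the origin. Projective clustering methods therefore apply. The scheme of Deshpande et al. [7] gives relative error, but the degree of its dependence on $m$ grows with $k/\epsilon$. The coresets for $k$ lines in [8] have size exponential in $k$, and [9] gives an $O(\log k)$-approximation. We know of no earlier ONMF algorithm with running time $2^{\tilde O(k/\epsilon)}\cdot\mathrm{poly}$.

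For $k$-means, that running time is due to Feldman, Monemizadeh and Sohler [10], and we follow their plan of enumerating short sums from a small sample. We also use the row normalization of [5], the averaging idea of Inaba, Katoh and Imai [11], and sensitivity sampling [12]. Our analysis handles rays in place of centers and needs only second moments. This avoids a factor $\log(1/\epsilon)$ in the exponent and permits derandomization.

The closest lower bounds also concern $k$-means. Building on Cohen-Addad et al. [13], Karthik and Minzer [14] exclude time $2^{(k/\epsilon)^{1-\beta}}\cdot\mathrm{poly}$ for every $\beta>0$. They assume Almost ETH, which is weaker than Gap-ETH. Their theorem requires $k\gg1/\epsilon$, and they report that supplementary material removes this condition. They raise the question of whether time $2^{o(k/\epsilon)}\cdot\mathrm{poly}$ is possible. Corollary 1 below shows that under Gap-ETH even $2^{O(k/\epsilon)}\cdot\mathrm{poly}$ is impossible.

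Our first reduction uses vertex and color coordinates, as in [13, 14]. The new steps are to shrink the color coordinates and to add heavy anchor points. Our second reduction starts from the encoding of vertex cover by Awasthi et al. [15] and adds a gadget built from a linear code. Its packing lemma is a Rödl nibble [16], analyzed in the manner of Ford et al. [17].

## 2 Algorithms and Guarantees

### 2.1 Overview

We view a factorization as a choice of $k$ rays from the origin. The best ray for a cluster is well approximated by the ray through an *unweighted* sum of $T=O(1/\epsilon)$ normalized rows. We show that these rows can be taken from one sample of size $s=k^{O(1)}T$, shared by all clusters. Because $s$ is linear in $T$, the sample has only $k^{O(T)}$ sums of length $T$. We try every $k$-tuple of them.

### 2.2 Main Results

**Fitting rays** Write each nonzero row of $\mathbf M$ as $\sqrt{w_i}\,\mathbf x_i$ with $\|\mathbf x_i\|=1$. Zero rows are omitted from the sums below. Define
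$$\rho(\mathbf x,\mathbf z)=\min_{t\ge0}\|\mathbf x-t\mathbf z\|^2,\qquad \mathrm{cost}(Z)=\sum_i w_i\min_{\mathbf z\in Z}\rho(\mathbf x_i,\mathbf z).$$
The following is a signed version of the equivalence in [6].

**Lemma 1.** *We have $\mathcal E_\star=\min_{|Z|\le k}\mathrm{cost}(Z)$. Any set $Z$ of at most $k$ vectors can be converted into $\mathbf W\in\mathcal W_k$ with $\|\mathbf M-\mathbf W\mathbf W^\top\mathbf M\|_F^2\le\mathrm{cost}(Z)$.*

*Proof.* See Appendix A.1. □

**Candidate rays** Let $\Phi(A)=\sum_iw_i\,\mathrm{dist}(\mathbf x_i,A)^2$ be the weighted $k$-means objective. For $\beta\ge1$, a *$\beta$-seed* is a set $A$ of at most $k$ points that minimizes $\Phi$ up to a factor $\beta$.

Assign each $\mathbf x_i$ to a nearest point $\mathbf a(i)\in A$, and discard the unused points of $A$. Let $w(\mathbf a)$ be the total weight assigned to $\mathbf a$. When $\Phi(A)>0$, define the distribution
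$$p_i=\frac{w_i\|\mathbf x_i-\mathbf a(i)\|^2}{2\Phi(A)}+\frac{w_i}{2|A|\,w(\mathbf a(i))}. \tag{3}$$

> **Algorithm 1** `CandidateRays`
>
> **input** a $\beta$-seed $A$ with $\Phi(A)>0$, an integer $T\ge1$
>
> 1. Set $s=\lceil3200\beta k^2\rceil T$.
> 2. Draw pairwise independent indices $i_1,\dots,i_s$ from a distribution $q$ with $q_i\ge p_i/2$ for all $i$.
> 3. Let $\mathcal L$ consist of $A$ and all sums of $T$ sampled vectors $\mathbf x_{i_l}$, with repetition allowed.
>
> **output** $\mathcal L$

**Lemma 2.** *The output of Algorithm 1 satisfies $|\mathcal L|\le(\beta k)^{O(T)}$ and*
$$\mathbb E\Big[\min_{Z\subseteq\mathcal L,\ |Z|\le k}\mathrm{cost}(Z)\Big]\le\Big(1+\frac3T\Big)\mathcal E_\star .$$

*Proof.* See Appendix A.2. □

**Orthogonal NMF** An exhaustive search over the list completes the algorithm.

> **Algorithm 2** `SampledONMF`
>
> **input** $\mathbf M$, $k$, $\epsilon$
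>
> 1. Compute $A$ by weighted $k$-means++ seeding, and set $\beta=80(\ln k+2)$.
> 2. If $\Phi(A)=0$, set $Z=A$ and go to step 4.
> 3. Run Algorithm 1 with $T=\lceil30/\epsilon\rceil$ and independent samples from $p$. Let $Z$ be the cheapest subset of $\mathcal L$ of size at most $k$.
> 4. Convert $Z$ into $\mathbf W$ by Lemma 1.
>
> **output** $\mathbf W$ and $\mathbf H=\mathbf M^\top\mathbf W$

Theorem 1 follows from Lemmas 1 and 2. Appendix A.3 gives the details and the derandomization.

## 3 The Lower Bounds

We use the randomized form of Gap-ETH [20, 21]. It states that for some $\gamma_0>0$, time $2^{\gamma_0C}$ does not suffice to distinguish satisfiable 3-CNF formulas with $C$ clauses from formulas in which every assignment violates at least $\gamma_0C$ clauses.

There are L-reductions from Max-3SAT to Max Cut and to Vertex Cover on cubic graphs [22, 23]. An L-reduction increases the optimum, and the additive error of the recovered solution, by at most constant factors. In an $N$-vertex cubic graph both optima are at least $N/2$, so these reductions have $N=O(C)$. This gives the following standard consequence.

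**Fact 1.** *Under Gap-ETH there is $\gamma>0$ such that neither of the following tasks on $N$-vertex cubic graphs can be solved in time $2^{\gamma N}\mathrm{poly}(N)$ with probability $1/4$: finding a cut within $\gamma N$ of the maximum, and finding a vertex cover within $\gamma N$ of the minimum.*

**From $k$-means to ONMF** Let $\mathbf P$ have rows $\mathbf p_1,\dots,\mathbf p_m$. The *gain* of a nonempty set $C\subseteq[m]$ is $\|\sum_{i\in C}\mathbf p_i\|^2/|C|$. The gain $G$ of a partition is the sum of the gains of its parts, and its $k$-means cost is $\|\mathbf P\|_F^2-G$. Let $G_\star$ be the largest gain of a partition into at most $k$ parts.

**Lemma 3.** *Let $\mathbf P$ be rational with $\|\mathbf p_i\|\le2$ for all $i$. Suppose that $\mathbf P\ge\mathbf 0$, or that $\|\mathbf p_i\|_1\le5$ for all $i$. For any integer $R\ge5$ one can construct in polynomial time a nonnegative rational matrix $\mathbf M$ with the following property. Every ONMF pair satisfying (2) yields a partition into at most $k$ parts with*
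$$G_\star-G\le 4G_\star/R^2+R^2\epsilon m. \tag{4}$$

*Proof.* See Appendix A.4. □

**Anchored clusters** To prove Theorem 2, we express Max Cut as a problem in which each of $O(N)$ items chooses between two of the $k$ clusters. Heavy anchor points enforce these choices and make the denominators in the gain nearly equal. Each cluster then encodes $\Theta(N/k)$ binary decisions, which become visible at accuracy $\epsilon=\Theta(k/N)$. See Appendix A.5.

**Many vertices per cluster** In the reduction of [15], a cluster represents one vertex of a vertex cover. To prove Theorem 3, we let it represent a block of $d=\Theta(\log N/\log\log N)$ vertices, so that $k=O(N/d)$. There must be enough blocks to nearly partition an unknown cover, and no larger vertex set may look like a block. An interleaved random linear code meets both requirements. See Appendix A.6.

Both reductions use the ONMF algorithm only through (4). A $(1+\epsilon)$-approximate $k$-means solution has $G_\star-G\le\epsilon\|\mathbf P\|_F^2\le4\epsilon m$, so it also satisfies (4).

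**Corollary 1.** *Theorems 2 and 3 also hold for $(1+\epsilon)$-approximation of Euclidean $k$-means. In particular, under Gap-ETH neither ONMF nor $k$-means has an approximation scheme with running time $f(\epsilon)^k\cdot\mathrm{poly}$, for any function $f$.*

## 4 Conclusions

ONMF can be solved to relative error $\epsilon$ with $k^{O(k/\epsilon)}$ candidates, and under Gap-ETH the additive guarantee is almost as expensive. It remains open whether $k^{\Omega(k/\epsilon)}$ is necessary when both parameters grow.

For NNPCA, our guarantee is relative to the unexplained variance. It does not subsume the spectral bound of [1, Theorem 1], which can be better on inputs of low rank. Our results are theoretical, and we have not optimized the constants.

# Supplemental Material

## A Proofs

### A.1 Proof of Lemma 1

For $\mathbf W\in\mathcal W_k$, each row of $\mathbf W\mathbf H^\top$ is a nonnegative multiple of one column of $\mathbf H$. Hence $\min_Z\mathrm{cost}(Z)\le\mathcal E_\star$.

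Conversely, project each row of $\mathbf M$ onto its nearest ray of $Z$. This gives a factorization with error $\mathrm{cost}(Z)$ whose left factor is nonnegative and has disjoint column supports. Delete its zero columns and normalize the others.

While fewer than $k\le m$ columns remain, either some row lies outside all supports or some support has at least two rows. In the first case, add the coordinate vector of that row. In the second, split the column in two and normalize. The column space only grows, so projecting onto it has error at most $\mathrm{cost}(Z)$. □

### A.2 Proof of Lemma 2

The list has size at most $k+\binom{s+T}{T}\le k+(e(1+s/T))^T=(\beta k)^{O(T)}$.

**Sensitivities.** Fix an optimal set $Z_\star$, which we may take to consist of unit vectors. For unit vectors $\mathbf x,\mathbf h$,
$$\rho(\mathbf x,\mathbf h)=1-\langle\mathbf x,\mathbf h\rangle_+^2\le\|\mathbf x-\mathbf h\|^2\le4\rho(\mathbf x,\mathbf h).$$
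Thus $\Phi(Z_\star)\le4\mathcal E_\star$ and $\Phi(A)\le4\beta\mathcal E_\star$. The first term of (3) gives $w_i\,\mathrm{dist}(\mathbf x_i,A)^2\le8\beta p_i\mathcal E_\star$.

Summing the squared triangle inequality over the points assigned to $\mathbf a\in A$ gives
$$w(\mathbf a)\,\mathrm{dist}(\mathbf a,Z_\star)^2\le2\Phi(A)+2\Phi(Z_\star)\le16\beta\mathcal E_\star.$$
By the second term of (3), $w_i\,\mathrm{dist}(\mathbf a(i),Z_\star)^2\le32\beta kp_i\mathcal E_\star$. Therefore $w_i\,\mathrm{dist}(\mathbf x_i,Z_\star)^2\le80\beta kp_i\mathcal E_\star$. With $K=160\beta k\,\mathcal E_\star$, we obtain
$$w_i\max\{\mathrm{dist}(\mathbf x_i,A)^2,\ \mathrm{dist}(\mathbf x_i,Z_\star)^2\}\le Kq_i. \tag{5}$$

**One cluster.** Assign each $\mathbf x_i$ to a nearest vector of $Z_\star$, which also spans a nearest ray. Fix $\mathbf h\in Z_\star$ and its cluster $C$. All sums below range over $C$. Put
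$$t_i=\langle\mathbf x_i,\mathbf h\rangle_+,\qquad\lambda=\sum w_it_i^2,\qquad e_C=\sum w_i(1-t_i^2),$$
and let $\Delta_C=\min_{\mathbf z\in\mathcal L}\sum w_i\rho(\mathbf x_i,\mathbf z)-e_C$. We claim that
$$\mathbb E\Delta_C\le 2e_C/T+20K/s. \tag{6}$$
The values $e_C$ add up to $\mathcal E_\star$, and $20kK/s\le\mathcal E_\star/T$. So (6) implies the lemma.

If $\lambda=0$, then $\Delta_C\le0$ because $\rho(\mathbf x_i,\mathbf z)\le1$. Assume $\lambda>0$. For every $\mathbf z$, the optimality of $Z_\star$ gives
$$e_C\le\sum w_i\rho(\mathbf x_i,\mathbf z)\le\sum w_i\|\mathbf x_i-t_i\mathbf z\|^2.$$
The quadratic on the right equals $e_C$ at $\mathbf z=\mathbf h$, so $\mathbf h$ minimizes it. Consequently
$$\sum w_it_i\mathbf x_i=\lambda\mathbf h,\qquad\sum w_i\rho(\mathbf x_i,\mathbf z)\le e_C+\lambda\|\mathbf z-\mathbf h\|^2. \tag{7}$$

Define the sample weights $\hat w_i=w_i\,|\{l:i_l=i\}|/(sq_i)$. For fixed vectors $\mathbf u_i$, the sum $\sum\hat w_i\mathbf u_i$ has mean $\sum w_i\mathbf u_i$. By pairwise independence, its variance is at most $\frac1s\sum w_i^2\|\mathbf u_i\|^2/q_i$. Set
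$$\hat\lambda=\sum\hat w_it_i^2,\qquad\hat e=\sum\hat w_i(1-t_i^2),\qquad\hat{\mathbf y}=\sum\hat w_it_i(\mathbf x_i-t_i\mathbf h).$$
Their means are $\lambda$, $e_C$ and $\mathbf 0$, the last by (7). Also $\hat{\mathbf y}\perp\mathbf h$. Since $\|\mathbf x_i-t_i\mathbf h\|\le\|\mathbf x_i-\mathbf h\|$, inequality (5) gives
$$\mathbb E\|\hat{\mathbf y}\|^2\le K\lambda/s. \tag{8}$$

**The event $\hat\lambda<\lambda/2$.** Let $D=\mathrm{dist}(\mathbf h,A)$. Because $A\subseteq\mathcal L$, (7) gives $\Delta_C\le\lambda D^2$.

For $i\in C$, the triangle inequality and (5) give $w_iD^2\le4Kq_i$. Using $t_i^4\le t_i^2$, we get $D^2\,\mathrm{Var}(\hat\lambda)\le4K\lambda/s$. By Chebyshev's inequality, this event contributes at most
$$\lambda D^2\cdot4\,\mathrm{Var}(\hat\lambda)/\lambda^2\le16K/s$$
to $\mathbb E\Delta_C$.

**The event $\hat\lambda\ge\lambda/2$.** Fix the sample and let $S=\sum\hat w_it_i$. Draw $j_1,\dots,j_T\in C$ independently, choosing $i$ with probability $\hat w_it_i/S$, and put
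$$\mathbf z=\frac{S}{\hat\lambda T}(\mathbf x_{j_1}+\dots+\mathbf x_{j_T}).$$
Every outcome is a positive multiple of a member of $\mathcal L$. The mean of $\mathbf z$ is $\mathbf h+\hat{\mathbf y}/\hat\lambda$, which has norm at least one.

By Cauchy–Schwarz, $S^2\le\hat\lambda(\hat\lambda+\hat e)$. So the variance of $\mathbf z$ is at most $(S^2/\hat\lambda^2-1)/T\le\hat e/(T\hat\lambda)$. Applying (7) to the best outcome gives
$$\Delta_C\le\lambda\Big(\frac{\|\hat{\mathbf y}\|^2}{\hat\lambda^2}+\frac{\hat e}{T\hat\lambda}\Big)\le\frac{4\|\hat{\mathbf y}\|^2}{\lambda}+\frac{2\hat e}{T}.$$
The right side is nonnegative for every sample, and by (8) its mean is at most $4K/s+2e_C/T$. Adding the two contributions proves (6). □

### A.3 Proof of Theorem 1

The expected value of $\Phi(A)$ under $k$-means++ is at most $8(\ln k+2)$ times the optimum [18], with weights acting as multiplicities. So $A$ is a $\beta$-seed with probability at least $9/10$.

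If $\Phi(A)=0$, then $\mathrm{cost}(A)=0$ and the output is exact. Otherwise, given a $\beta$-seed, Lemma 2 bounds the mean of the nonnegative variable $\mathrm{cost}(Z)-\mathcal E_\star$ by $\epsilon\mathcal E_\star/10$. Markov's inequality and Lemma 1 give the guarantee.

Seeding, and computing the inner products of all rows with the seed points and the sampled rows, takes $O(s\cdot\mathrm{nnz}(\mathbf M)+m)$ operations. Here $s=O(\epsilon^{-1}k^2\log k)$. Each of the $k^{O(k/\epsilon)}$ subsets is then evaluated in $O(kT(m+T))$ operations. Forming $\mathbf W$ and $\mathbf H$ fits within these bounds.

For the deterministic version, compute an $O(1)$-seed with the deterministic polynomial-time algorithm of [19], which applies to weighted points and squared distances. Choose a prime $\nu\ge\max\{s,2m\}$ with $\nu=O(s+m)$.

Fix a map $\psi$ from $\mathbb Z_\nu$ to the indices of the nonzero rows with $|\psi^{-1}(i)|\ge\lceil\nu p_i/2\rceil$. This is possible because these numbers sum to at most $\nu/2+m\le\nu$. For uniform $(u,v)\in\mathbb Z_\nu^2$, the indices $i_l=\psi(u+lv)$ meet the requirements of Algorithm 1. Try all $\nu^2$ pairs and keep the best result, which is no worse than the expectation in Lemma 2. □

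### A.4 Proof of Lemma 3

Start from the matrix with rows $(R,\mathbf p_i)$. If $\mathbf P\ge\mathbf 0$, this is $\mathbf M$. Otherwise, pad the rows with zeros to length $4^a$ and multiply on the right by the orthogonal Sylvester–Hadamard matrix. Its entries are $\pm2^{-a}$ and its first row is positive, so the product is nonnegative because $\|\mathbf p_i\|_1\le R$.

In both cases $\mathbf M\mathbf M^\top=R^2\mathbf 1\mathbf 1^\top+\mathbf P\mathbf P^\top$. The normalized indicator vectors of an optimal partition, completed as in A.1, show that $\mathcal V_\star\ge R^2m+G_\star$.

Next, let $C\subseteq[m]$ be nonempty and $\mathbf s=\sum_{i\in C}\mathbf p_i$. For every unit vector $(z_0,\mathbf z)$,
$$\sum_{i\in C}(Rz_0+\langle\mathbf p_i,\mathbf z\rangle)^2\le R^2|C|+2R\|\mathbf s\|\|\mathbf z\|-(R^2-4)|C|\|\mathbf z\|^2\le R^2|C|+\frac{R^2}{R^2-4}\cdot\frac{\|\mathbf s\|^2}{|C|}.$$
This bounds the squared spectral norm of the rows of $\mathbf M$ indexed by $C$.

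Given a pair satisfying (2), extend the column supports of $\mathbf W$ arbitrarily to a partition, and let $G$ be its gain. Then
$$R^2m+\frac{R^2}{R^2-4}G\ \ge\ \|\mathbf M^\top\mathbf W\|_F^2\ \ge\ R^2m+G_\star-\epsilon(R^2+4)m.$$
Cancelling $R^2m$ and multiplying by $1-4/R^2$ gives (4). □

### A.5 Proof of Theorem 2

Let $(V,E)$ be a cubic graph on $N$ vertices, and let $2\le k\le N$.

**An assignment problem.** We construct a set $X$ of at most $3N/2$ items. Each item $x$ has a vector $\mathbf y_x$ and a two-element list $\Lambda_x\subseteq[k]$. They have the following properties.

- Each $\mathbf y_x$ has at most three nonzero entries, all equal to $\pm1$.
- The Gram matrix of the vectors $\mathbf y_x$ has absolute row sums at most $6$.
- Each $j\in[k]$ lies in at most $20N/k$ lists.

An *assignment* places each item $x$ in a class $C_j$ with $j\in\Lambda_x$. Its value is $F=\sum_j\|\sum_{x\in C_j}\mathbf y_x\|^2$, and the maximum value satisfies $F_\star\le6|X|$. We ensure that an assignment of value $F$ yields a cut within $(F_\star-F)/2$ of the maximum.

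If $k<20$, let $X=V$, let $\mathbf y_v$ be the row of a signed incidence matrix, and let every list be $\{1,2\}$. Then $F$ is twice the size of the cut.

If $k\ge20$, greedily color the vertices with ten colors so that vertices within distance two receive different colors. Split the color classes into pieces of size at most $\lceil2N/k\rceil$. This gives a coloring $\chi$ with at most $k/2+10\le k$ colors. Set
$$X=E,\qquad\mathbf y_{uv}=\mathbf e_u+\mathbf e_v,\qquad\Lambda_{uv}=\{\chi(u),\chi(v)\}.$$
An assignment orients each edge towards the endpoint whose color it chose. Within class $j$, the tails are distinct and none has color $j$. Hence
$$F=|E|+\sum_v\mathrm{indeg}(v)^2=4|E|-2\mu,$$
where $\mu$ counts the vertices of indegree one or two.

Given a cut, orient the cut edges from left to right and the other edges arbitrarily. Each uncut edge spoils at most one source or sink, so $\mu$ is at most the number of uncut edges. Conversely, given an orientation, put the vertices of indegree at most one on the left. Each uncut edge is then the unique minority edge at one of its endpoints, so at most $\mu$ edges are uncut. This proves the required property.

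**The points.** Let $B$ be the least power of four that is at least $20N/k$, so $B<80N/k$. Let $L\ge16$ be a constant power of four, and set
$$\eta=(LB)^{-1/2},\qquad\omega=L^2B.$$
The rows of $\mathbf P$ are $(\eta\mathbf 1_{\Lambda_x},\mathbf y_x)$ for $x\in X$, together with $\omega$ copies of each *anchor* $(\eta\mathbf e_j,\mathbf 0)$, $j\in[k]$. Lemma 3 applies, and $m\le81L^2N$. Every part has gain at most
$$\|\mathbf P\|_2^2\le\omega\eta^2+2B\eta^2+6\le2L,$$
so $G_\star\le2Lk$.

Define the *excess* of a part as its $k$-means cost minus the sum of $\eta^2+\|\mathbf y_x\|^2$ over its items. Let $\Psi$ be the total excess of a partition and $\Psi_\star$ its minimum. Then $\Psi-\Psi_\star=G_\star-G$.

**From assignments to partitions.** Join class $C_j$ of an optimal assignment with the copies of anchor $j$. Let $\mathbf s_j=\sum_{x\in C_j}\mathbf y_x$. The center $(\eta\mathbf e_j,\ \mathbf s_j/(\omega+|C_j|))$ shows that this part has excess at most $-\|\mathbf s_j\|^2/(\omega+B)$. Thus
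$$\omega\Psi_\star\le-(1-L^{-2})F_\star\le-F_\star+|X|/L. \tag{9}$$

**From partitions to assignments.** Given a partition, move every point to its nearest centroid, breaking ties by index. The cost does not increase, and the copies of each anchor now lie together.

Consider a nonempty part with $r$ items and anchor set $J$, where $g=|J|$. Summing over its items, put
$$\mathbf s=\sum\mathbf y_x,\qquad\mathbf v=\sum\mathbf 1_{\Lambda_x},\qquad b=\sum_{j\in J}v_j.$$
Then $\|\mathbf s\|^2\le6r$, $\|\mathbf v\|^2\le2rB$ and $b\le gB$. The excess of the part equals
$$\eta^2D-\frac{\|\mathbf s\|^2}{g\omega+r},\qquad\text{where}\quad D=g\omega+r-\frac{g\omega^2+2\omega b+\|\mathbf v\|^2}{g\omega+r}.$$

Call an item *settled* if its part has exactly one anchor and that anchor is in its list. Let $\sigma$ be the total number of unsettled items.

If $g=1$, the part has $r-b$ unsettled items, and
$$D=\frac{2\omega(r-b)+r^2-\|\mathbf v\|^2}{\omega+r}\ge r-b-\frac{2rB}{\omega}.$$
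So $\omega$ times its excess is at least $L(r-b)-2r/L-\|\mathbf s\|^2$.

If $g\ne1$, then $D\ge r+(g-1)_+\omega-4B$. So $\omega$ times its excess is at least $Lr+\omega\big(L(g-1)_+-7\big)$. There are $k$ anchors and at most $k$ parts, so the number of parts with $g\ne1$ is at most $2\sum(g-1)_+$. Since $L\ge14$, the terms $L(g-1)_+-7$ have a nonnegative sum over these parts.

Adding over all parts,
$$\omega\Psi\ge L\sigma-2|X|/L-\sum_{\text{parts with }g=1}\|\mathbf s\|^2.$$
Assign each settled item to its anchor, and each other item to either member of its list. Let $F$ be the resulting value. Both $F$ and the last sum are sums of Gram entries, and they differ only on pairs that contain an unsettled item. The difference is therefore at most $12\sigma\le L\sigma$. Hence $\omega\Psi\ge-F-2|X|/L$, and (9) gives
$$F_\star-F\le\omega(G_\star-G)+5N/L.$$

**Parameters.** Substituting (4) with $\epsilon=c_0k/N$,
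$$F_\star-F\le N\Big(\frac5L+\frac{640L^3}{R^2}+6480L^4R^2c_0\Big).$$
Choose $L$, then $R$, then $c_0<1$ so that the bracket is at most $\gamma$. An algorithm with running time $2^{ck/\epsilon}\cdot\mathrm{poly}$ now finds a cut within $\gamma N$ of the maximum in time $2^{cN/c_0}\mathrm{poly}(N)$. For $c=\gamma c_0$ this contradicts Fact 1. □

### A.6 Proof of Theorem 3

Let $(V,E)$ be a cubic graph on $N$ vertices, with $N$ large. Let $\tau\in[N/2,N]$ be the size of its minimum vertex cover. We may assume that $\tau$ is known, by trying every value and keeping the smallest cover found. Fix a small constant $\theta\le1/5$. Take $\delta,\kappa$ from Lemma 4 and $C_\theta$ from Lemma 5, both in Appendix B. The constant $\delta$ does not depend on $\theta$.

**The gadget.** For an integer $t$, let $d=2^t$ and let $\ell$ be the least perfect square that is at least $C_\theta d/\kappa$. Choose the largest $t$ with $t\ell\le\frac13\log_2N$. Then $d=\Theta(\log N/\log\log N)$.

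Draw the code of Lemma 4 with length $\ell$, and assume that it has the three stated properties. Let $\Omega$ be the set of binary $t\times\ell$ matrices whose rows are codewords. Its size is $n_0\le N^{1/3}$.

Call a nonzero codeword $\mathbf c$ *light* if its weight is at most $1.2\delta\ell$. A *block* is a set
$$\{\mathbf X+\mathbf v\mathbf c^\top:\mathbf v\in\mathbb F_2^t\}$$
with $\mathbf X\in\Omega$ and $\mathbf c$ light. It is *good* if $\mathbf c$ has weight at most $(1+\theta)\delta\ell$. Blocks have size $d$, and two distinct points lie in at most one block. Every point lies in the same number $Q\ge2^{C_\theta d}$ of good blocks.

Define $\phi(\mathbf X)\in\mathbb R^{d\ell}$ by replacing each column of $\mathbf X$ with the coordinate vector of its value and scaling by $\ell^{-1/2}$. Then $\langle\phi(\mathbf X),\phi(\mathbf Y)\rangle$ is the fraction of zero columns of $\mathbf X+\mathbf Y$. The gadget has two properties.

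**(P1)** *For distinct points this inner product is at most $1-\delta$. It is at least $1-\delta-\theta$ if they share a good block, and at most $1-1.2\delta$ if they share no block.*

The first two claims follow from the weight bounds. For the third, either $\mathbf X+\mathbf Y=\mathbf v\mathbf c^\top$ with $\mathbf c$ not light, or $\mathbf X+\mathbf Y$ has two distinct nonzero rows. In the latter case, these rows and their sum cover the union of the two supports exactly twice. The union therefore has size at least $1.5\delta\ell$.

**(P2)** *Three distinct points that pairwise share blocks lie in one block.*

Indeed, write two of their differences as $\mathbf v\mathbf c^\top$ and $\mathbf v'\mathbf c'^\top$. The sum of these has rank one. If $\mathbf c\ne\mathbf c'$, this forces $\mathbf v=\mathbf v'$. Then $\mathbf c+\mathbf c'$ is light, contrary to Lemma 4(c).

**The points.** Distribute $V$ among $\lceil2N/n_0\rceil$ groups of size at most $n_0$. We require that vertices within distance two lie in different groups, and that at most one edge joins any two groups.

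Greedy placement achieves this. A new vertex must avoid at most $N/n_0$ full groups, at most $9$ groups of nearby vertices, and at most $9n_0$ groups already joined to the group of a neighbor. Some group remains because $n_0\le N^{1/3}$.

Map each group into its own copy of $\Omega$ by a uniformly random injection, and embed the copies by $\phi$ on disjoint coordinates. This gives each vertex $v$ a nonnegative unit vector $\phi_v$. The rows of $\mathbf P$ are
$$\mathbf p_{uv}=\phi_u+\phi_v\qquad(uv\in E),$$
and we set $k=\lfloor(\tau+42\theta N)/d\rfloor+1$.

Two distinct edges touch at most one common group. Their inner product is $1$ if they share a vertex. Otherwise it is zero, or it is the inner product of two distinct points of one gadget.

**From covers to partitions.** In each group, the image of a fixed minimum cover is a uniformly random subset of its size. Apply Lemma 5 to the good blocks of each copy of $\Omega$. The copies have at most $3N$ points in total.

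Let $b$ be the total number of selected blocks, and $r$ the number of cover vertices outside them. The variable $db+2r-\tau$ is at least $r\ge0$ and has mean at most $21\theta N$. With probability at least $1/2$ it is at most $42\theta N$. In that case $b\le k-1$ and $r\le42\theta N$.

Create one part for each selected block. Place every edge that has an endpoint in a selected block in the part of one such block. At most $126\theta N$ edges remain, and they form the last part. By (P1), all inner products within the part of a block are at least $1-\delta-\theta$. Hence
$$G_\star\ge(1-\delta-\theta)(|E|-126\theta N)\ge(1-\delta)|E|-128\theta N.$$
We have $m=3N/2$ and $G_\star\le\|\mathbf P\|_F^2=3N$. So we can choose $R$ and then $\epsilon_0$, depending only on $\theta$, such that (4) implies
$$G\ge(1-\delta)|E|-129\theta N. \tag{10}$$

**From partitions to covers.** Call two edges *linked* if some block contains an endpoint of each. For a part $C$, let $u_C$ be the average, over $e\in C$, of the number of edges of $C$ not linked with $e$.

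The inner products of an edge with itself and with its four adjacent edges sum to $6$. So (P1) gives
$$\mathrm{gain}(C)\le6+(1-\delta)|C|-\tfrac\delta5u_C. \tag{11}$$

We can find at most $d+4u_C+10$ vertices that cover $C$. If $|C|\le4u_C+10$, take one endpoint of each edge. Otherwise, call an edge *typical* if at most $2u_C$ edges of $C$ are not linked with it. At least half of the edges are typical, which is more than $2u_C+5$. Hence there are typical edges $e,f$ that are linked and have no common vertex.

Let $Y$ be the block that links them, and let $\Gamma$ be its group. The other endpoints of $e$ and $f$ lie in distinct groups $\Gamma_e$ and $\Gamma_f$. Consider an edge linked with both $e$ and $f$.

- If both links occur in $\Gamma$, then its endpoint in $\Gamma$ belongs to $Y$, by (P2).
- Otherwise it joins two of $\Gamma,\Gamma_e,\Gamma_f$. It is then $e$, or $f$, or the only edge between $\Gamma_e$ and $\Gamma_f$.

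Thus the vertices in $Y$ cover all but $4u_C+1$ edges of $C$. We add one endpoint of each remaining edge.

Summing over the parts and using (10) and (11), we obtain a vertex cover of size at most
$$k(d+10)+\frac{20}{\delta}(6k+129\theta N)=\tau+\Big(42+\frac{2580}{\delta}\Big)\theta N+o(N).$$
For a small enough constant $\theta$, this is at most $\tau+\gamma N$.

**Parameters.** The reduction takes polynomial time and succeeds with probability at least $(1-o(1))\cdot\frac12\cdot\frac23\ge\frac14$. Since $k=\Theta(N\log\log N/\log N)$, we have $k\log k/\log\log k=O(N)$. For a small enough $c$, running time $k^{ck/\log\log k}\cdot\mathrm{poly}$ therefore contradicts Fact 1. □

## B Auxiliary Technical Results

**Lemma 4.** *There is $\delta\in(0,1/4)$ such that for every $\theta\in(0,1/5]$ there is $\kappa>0$ with the following property. A random binary linear code of length $\ell$, with a suitable number of parity checks, satisfies all of the following with probability $1-o(1)$ as $\ell\to\infty$.*

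*(a) Every nonzero codeword has weight greater than $\delta\ell$.*

*(b) At least $2^{\kappa\ell}$ nonzero codewords have weight at most $(1+\theta)\delta\ell$.*

*(c) No three nonzero codewords of weight at most $1.2\delta\ell$ sum to zero.*

*Proof.* Let $h$ be the binary entropy function. As $\delta\to0$, we have $h(1.8\delta)/h(\delta)\to1.8$ and $\delta/h(\delta)\to0$. Fix $\delta$ with
$$h(1.8\delta)+1.8\delta\log_23<2h(\delta).$$
Take $r=\lceil h((1+\theta/2)\delta)\ell\rceil$ independent uniform parity checks. Each nonzero vector is a codeword with probability $2^{-r}$, and these events are pairwise independent.

The expected number of violations of (a) is at most $2^{h(\delta)\ell-r}=o(1)$.

The count in (b) has mean $2^{h((1+\theta)\delta)\ell-r-o(\ell)}$, which grows exponentially in $\ell$. Its variance is at most its mean, so Chebyshev's inequality gives (b).

A violation of (c) is determined by two distinct nonzero codewords whose supports have a union of size at most $1.8\delta\ell$. The expected number of such pairs is at most $2^{h(1.8\delta)\ell}3^{1.8\delta\ell}2^{-2r}=o(1)$. □

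**Lemma 5.** *For every $\theta\in(0,1/5]$ there is $C_\theta$ with the following property. Consider a family of blocks of size $d\ge2$ on $n_0$ points, where two points share at most one block and each point lies in exactly $Q\ge2^{C_\theta d}$ blocks. Let $S$ be a uniformly random set of $s$ points. Then one can select a family $\mathcal F$ of blocks, depending on $S$ and on additional randomness, such that*
$$\mathbb E\Big[d|\mathcal F|+2\big|S\setminus\textstyle\bigcup\mathcal F\big|\Big]\le s+7\theta n_0.$$

*Proof.* Let $p_i=e^{-\theta i}s/n_0$, and let $I$ be the first index $i\ge0$ with $p_i\le\theta$. It is bounded in terms of $\theta$. If $I=0$, take $\mathcal F=\emptyset$.

Otherwise start with $S_0=S$. In round $i=0,\dots,I-1$, select each block contained in $S_i$ independently with probability
$$\pi_i=\frac{\theta}{Qp_i^{d-1}}\le\frac{\theta^{-d}}{Q}.$$
This is at most one when $C_\theta$ is large. Remove the points of the selected blocks to obtain $S_{i+1}$. Let $\mathcal F$ consist of all selected blocks.

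Put $a_i=2d(I-i)+1$ and
$$\zeta_i=\frac1Q+\max_{|U|\le a_i}\Big|\Pr[U\subseteq S_i]-p_i^{|U|}\Big|.$$
All implied constants below depend only on $\theta$. Comparing sampling with and without replacement, and using $n_0\ge Q$, gives $\zeta_0\le(1+a_0^2)/Q$. We claim that
$$\zeta_{i+1}\le2^{O(d)}\sqrt{\zeta_i}. \tag{12}$$

Fix $U$ with $|U|\le a_{i+1}$, and let $J$ be the indicator of the event $U\subseteq S_i$. For $u\in U$, between $Q-a_0$ and $Q$ blocks meet $U$ exactly in $u$, and any two of them meet only in $u$. Let $Z_u$ be the number of these blocks contained in $S_i$, divided by $Qp_i^{d-1}$.

Expand $\mathbb E J$, $\mathbb E[JZ_u]$ and $\mathbb E[JZ_u^2]$ as sums of probabilities that sets of size at most $a_i$ lie in $S_i$. The diagonal terms of the last sum contribute at most $\theta^{-2d}/Q$. Since $p_i>\theta$, each of the three expectations is within $2^{O(d)}\zeta_i$ of $p_i^{|U|}$. Hence
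$$\mathbb E\big[J|Z_u-1|\big]\le\big(\mathbb E[J(Z_u-1)^2]\big)^{1/2}\le2^{O(d)}\sqrt{\zeta_i}.$$

Given $S_i\supseteq U$, the set $U$ survives the round with probability $(1-\pi_i)^Y$. Here $Y\le a_0Q$ counts the blocks inside $S_i$ that meet $U$. At most $a_0^2$ blocks meet $U$ more than once, so
$$\Big|\pi_iY-\theta\sum_{u\in U}Z_u\Big|\le a_0^2\pi_i,\qquad\big|(1-\pi_i)^Y-e^{-\pi_iY}\big|\le Y\pi_i^2.$$
Both bounds are at most $2^{O(d)}/Q$. As $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, it follows that
$$\big|\Pr[U\subseteq S_{i+1}]-e^{-\theta|U|}\,\mathbb EJ\big|\le2^{O(d)}\sqrt{\zeta_i}.$$
Together with $|\mathbb EJ-p_i^{|U|}|\le\zeta_i$, this proves (12).

By induction, $\zeta_i\le2^{O(d)}Q^{-2^{-i}}$. For large $C_\theta$, we therefore have $\zeta_i\le\theta^{d+1}$ for all $i\le I$. In particular, $\mathbb E|S_I|\le2\theta n_0$.

There are $n_0Q/d$ blocks. For $i<I$, each lies in $S_i$ with probability at most $(1+\theta)p_i^d$. Therefore
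$$d\,\mathbb E|\mathcal F|\le(1+\theta)\,\theta n_0\sum_{i<I}p_i\le\frac{(1+\theta)\theta}{1-e^{-\theta}}\,s\le(1+\theta)^2s\le s+3\theta n_0.$$
Since $S\setminus\bigcup\mathcal F=S_I$, the lemma follows. □
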